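# The Decidability Boundary for Clocks in Bounded Situation Calculus Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmann, Schupp and Lakemeyer added real-valued clocks to the situation calculus and proved that reachability is decidable for finitely many objects and complete initial information. We remove both assumptions for *bounded* theories, where the domain is infinite but boundedly many objects occur in relational fluents at any moment. Clocks anchored to a current fact remain unrestricted. The other clocks persist after their objects have been forgotten, so unboundedly many may be running. If all persistent clocks are unary, reachability is EXPSPACE-complete when they are only bounded from below, and Ackermann-complete when they are only bounded from above. For a single unary persistent clock compared in both directions, it is $\mathbf F_{\omega^{\omega^\omega}}$-complete under a syntactic condition on universal quantifiers and effects. Every other class defined by arities, directions of comparison and this condition is undecidable. With complete initial information, the same classification holds for the realization of Golog programs.

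## 1 Introduction

An agent that runs for a long time meets more objects than its designer can list. It may handle only a few orders, parcels or samples at once, but their timing constraints do not end when it puts them down. A sample keeps aging on the shelf, and its age matters when the agent returns to it.

Hofmann, Schupp and Lakemeyer [13] model such constraints in the situation calculus with *clocked basic action theories*. Their main theorem states that reachability is decidable if the set of objects is finite and the initial situation is completely known. They suggest an extension to bounded action theories [7] as future work. Such theories have infinitely many objects, of which boundedly many occur in relational fluents in each situation.

We carry out this extension and determine its limits. Combining the finite abstractions of [7] and [13] is not enough, because the clocks of forgotten objects form an unbounded memory. We distinguish *anchored* clocks, which measure how long a current fact has been relevant, from *persistent* clocks. Anchored clocks may have any arity and be compared in any way. For persistent clocks we obtain the following classification.

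| Persistent clocks | Reachability in bounded theories |
|---|---|
| any number, unary, lower bounds only | EXPSPACE-complete |
| any number, unary, upper bounds only | Ackermann-complete |
| one, unary, both directions, separated | $\mathbf F_{\omega^{\omega^\omega}}$-complete |
| one, unary, both directions | undecidable |
| two, unary, one in each direction | undecidable |
| one of arity at least two, either direction | undecidable |

A comparison in an effect condition counts as both directions. *Separated* means that each universal subformula compares persistent clocks of its bound variables in one direction, and that effects read persistent clocks only at action arguments and constants.

Finite-domain theories need no persistent clocks. The first row therefore contains the theorem of [13], and it also gives the exact complexity of that problem. Our reachability results allow incomplete initial information. We further show that reachability is decidable for all bounded clocked theories once the number of actions per time unit is limited.

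Section 2 reviews earlier work and Section 3 fixes the formalism. Section 4 gives the undecidable cases and Section 5 the decision procedures, which Section 6 transfers to Golog. Section 7 concludes. Proofs not given in the text are in Appendix B.

## 2 Related Work

De Giacomo, Lespérance and Patrizi [7] introduced bounded theories and verified them by identifying isomorphic states. ConGolog programs over such theories are treated in [8]. Neither work has clocks. Clocks appear in the control of Golog programs against metric specifications [12] and in the finite-domain theories of [13], which use the regions of Alur and Dill [3]. Kanovich et al. [14] combine dense time with fresh names in balanced multiset rewriting. Their configurations contain a fixed number of timestamps, which corresponds to our anchored clocks.

The closest model with unboundedly many clocks is the *timed network*, a controller interacting with arbitrarily many identical processes. Abdulla and Jonsson [2] decide controller reachability with one clock per process. Our one-clock case uses their idea of ordering processes by fractional parts, and adds universal quantification and simultaneous resets of infinitely many objects. Abdulla, Deneux and Mahata [1] prove undecidability with two clocks per process, by linking processes through equal clock values. Theorem 6 uses such links too, but needs only a lower bound on one clock and an upper bound on the other. Several clocks per process are known to be manageable in discrete time [1] or under weaker communication [4]. Our first two cases keep dense time and a controller.

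Treating lower and upper bounds separately is an established technique for timed automata [5]. Krishna et al. [15] prune dominated clock copies to decide a temporal logic with one-sided constraints. Our separation condition resembles their syntax, and our EXPSPACE procedure also prunes by domination. In our setting, however, the two directions have very different complexities. The other two procedures are variants of backward search in well-structured systems, analyzed with the tools of [10, 11, 18].

## 3 The Situation Calculus

We use Reiter's situation calculus [17], with initial situation $S_0$ and successor function $\mathrm{do}$. The objects form a fixed, countably infinite set $\mathcal O$ of standard names. There are finitely many relational fluents, action types $A(\vec y)$, and real-valued functional fluents, called *clocks*. Rigid predicates are treated as fluents that never change. An additional action $\mathit{wait}(t)$ lets time pass. We usually suppress situation arguments.

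A *clocked formula* is built with Boolean connectives and quantifiers over objects. Its atoms are relational atoms, equalities, and comparisons $f(\vec o)\bowtie k$, where $f$ is a clock, $k\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. It is *time-independent* if it mentions no clock.

### 3.1 Basic Action Theories

The next definition is that of [13], without the assumptions of a finite domain and complete information.

**Definition 1.** A *clocked basic action theory* (BAT) $\mathcal D$ consists of the foundational axioms, unique names and domain closure for actions, and the following.

1. A finite set $\mathcal D_0$ of time-independent sentences about $S_0$. All clocks are $0$ in $S_0$.
2. A clocked precondition $\pi_A(\vec y)$ for each action type. The action $\mathit{wait}(t)$ is possible iff $t\ge0$.
3. A successor state axiom (SSA) for each relational fluent $R$. After $A(\vec y)$, the atom $R(\vec x)$ holds iff a clocked formula $\phi_{R,A}(\vec x,\vec y)$ held before. There is also such a formula for $\mathit{wait}$, independent of $t$.
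4. An SSA for each clock $f$. The action $\mathit{wait}(t)$ adds $t$ to every $f(\vec x)$. The action $A(\vec y)$ resets $f(\vec x)$ to $0$ if a time-independent formula $\phi_{f,A}(\vec x,\vec y)$ holds, and otherwise leaves it unchanged.

We write $\mathrm{Exec}(s)$ if each action leading to $s$ was possible when performed.

**Definition 2.** $\mathcal D$ is *bounded* by $b$ if, in every executable situation of every model, at most $b$ objects occur in true relational atoms. A clock $f$ is *anchored* to a relational fluent $G_f$ of the same arity if

1. every comparison of $f$, including those in queries, has the form $G_f(\vec o)\wedge f(\vec o)\bowtie k$, and
2. along executable situations, every action that changes $G_f(\vec o)$ from false to true resets $f(\vec o)$.

We treat the conjunctions in item 1 as atoms. Nullary clocks are anchored to a fluent that is always true. The input specifies $b$ in unary and designates the anchored clocks, and we take the correctness of these data as a promise. All other clocks are *persistent*. Time constants are written in binary.

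## 4 Reachability

An *instance* is a bounded clocked BAT $\mathcal D$ with a clocked sentence $\phi$, the query. The reachability problem asks whether $\mathcal D\models\exists s.\,\mathrm{Exec}(s)\wedge\phi[s]$.

We put the preconditions and the query in negation normal form. Literals on persistent clocks are written as positive combinations of *lower* comparisons ($>,\ge$) and *upper* comparisons ($<,\le$).

**Definition 3.** Let $L$ (respectively $U$) be the set of persistent clocks that have a lower (respectively upper) comparison in a precondition or the query, or that occur in some $\phi_{R,A}$. The instance is *separated* if

1. each $\phi_{R,A}(\vec x,\vec y)$ applies persistent clocks only to $\vec y$ and to constants, and
2. in each subformula $\forall x.\psi$ of a precondition or the query, the comparisons of persistent clocks that mention a variable bound within $\forall x.\psi$ are all lower or all upper.

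If $L$ or $U$ is empty, the instance is separated. Persistent clocks outside $L\cup U$ are never read, and we delete them.

**Example 4.** Give the coffee robot of [13, 17] an unlimited supply of mugs, of which it holds one at a time. The clock $c_{\mathit{brew}}(p)$ is anchored to $\mathit{Brewing}(p)$. The persistent clocks $c_{\mathit{wash}}(m)$, $c_{\mathit{fill}}(m)$ and $c_{\mathit{milk}}(m)$ measure the time since mug $m$ was last washed, filled and given milk. The shop opens after time $5$. Consider these requirements:

- (a) Filling $m$ requires $c_{\mathit{wash}}(m)\ge2$, and closing the shop requires $\forall m.\,c_{\mathit{fill}}(m)\ge5$.
- (b) Serving $m$ requires $c_{\mathit{fill}}(m)\le5\wedge c_{\mathit{milk}}(m)\le2$.
- (c) Serving $m$ requires $2\le c_{\mathit{fill}}(m)\le5$.

The theory is bounded, yet arbitrarily many mugs may stand on the counter with different clock values.

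Boundedness alone does not make reachability decidable. We identify three obstacles, each by reduction from the halting problem for 2-counter machines.

**Theorem 5.** *Reachability is undecidable for separated instances with one persistent clock of any fixed arity at least two. This holds both when $L=\emptyset$ and when $U=\emptyset$.*

*Proof idea.* While time stands still, the reset terms store an arbitrarily long path. Counters are pointers into this path.

**Theorem 6.** *Reachability is undecidable for separated instances with $L=\{\ell\}$ and $U=\{u\}$, where $\ell$ and $u$ are distinct unary clocks.*

*Proof idea.* The last resets of $\ell(x)$ and $u(x)$ delimit an interval. A counter value $n$ is a subdivision of one time unit into $n+1$ intervals, and traversing that unit later requires all of them.

**Theorem 7.** *Without separation, reachability is undecidable with one unary persistent clock.*

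*Proof idea.* A counter is the number of objects with $c(x)=3$. The formula $\forall x.\,c(x)<3\vee c(x)>3$ ensures that none is lost when these objects are reset.

## 5 Clocks over Infinite Domains

We now show that these are the only obstacles. Fix an instance. Let $\mathcal K\ge1$ bound its time constants and let $C$ be the set of names it mentions. Let $w\ge2$ be an upper bound on each of the following:

- $b+|C|$ plus the largest arity of an action type;
- the arity of every fluent;
- the number of free variables plus the quantifier depth of every formula of the instance.

We can choose $w$ polynomial in the input.

### 5.1 Regionalization

All clock values above $\mathcal K$ are replaced by a largest value $\top$, which satisfies every lower comparison and no upper one. A ground clock term is *relevant* if its clock is persistent or its anchor is true.

**Definition 8.** A *state* $q$ consists of extensions of the relational fluents, involving at most $b$ objects, and a map $\nu_q$ from the relevant terms to $[0,\mathcal K]\cup\{\top\}$. An object is *active* if it belongs to $C$ or occurs in an extension. We require a finite *support*: a set $S$ containing the active objects such that every permutation of $\mathcal O$ fixing $S$ pointwise leaves $q$ unchanged. The *size* of $q$ is the least cardinality of a support.

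There is a step $q\xrightarrow{\alpha}q'$ if $\alpha$ is possible in $q$, the SSAs yield the state $q'$, and every term that becomes relevant is reset. A state is *initial* if it satisfies $\mathcal D_0$ and all its clock values are $0$. Initial states have size at most $w$. The *distance* $\mathrm{dist}(q)\in\mathbb N\cup\{\infty\}$ is the least number of steps from $q$ to a state satisfying $\phi$.

Two valuations are *region-equivalent* if the same terms have value $\top$ and, on the other terms, they agree on the integer parts, on which fractional parts vanish, and on the order of the fractional parts. We write $q\cong q'$ if, after applying to $q$ a permutation that fixes $C$ pointwise, the relational parts coincide and the valuations are region-equivalent.

**Lemma 9.**

1. *$\phi$ is reachable iff every initial state has finite distance.*
2. *Each step from $q$ is matched, up to $\cong$, by a step from any $q'\cong q$. Moreover, $\mathrm{dist}(q)=\mathrm{dist}(q')$.*
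3. *States of size at most $n$ fall into finitely many classes, and their successors have size at most $n+w$. One can store such a class, evaluate formulas in it, and enumerate its successor classes in space polynomial in $(n+w)^w$ and the length of the instance.*

This already suffices for agents of limited speed. An action sequence has *rate* $r\ge1$ if any $r+1$ of its non-wait actions span at least one time unit.

**Theorem 10.** *Given any instance and $r$, it is decidable whether $\phi$ can be reached in every model by an executable sequence of rate $r$.*

*Proof.* We enforce the rate with $r$ nullary clocks used cyclically. Each non-wait action resets the next one and, except at its first use, requires its value to be at least $1$.

In a reachable state, the value of a persistent term is determined by which actions of the last $\mathcal K$ time units reset it. There are at most $r(\mathcal K+1)$ non-wait actions in that period. Reset conditions are time-independent, so the set of terms reset by an action is invariant under permutations that fix its arguments and the objects then active. Hence reachable states have size at most $w(r(\mathcal K+1)+1)$. By Lemma 9, we can explore their classes exhaustively. ∎

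### 5.2 Erasing Objects

Without a limit on the rate, states grow without bound. **For the rest of Section 5, the instance is separated and its persistent clocks $c_1,\dots,c_d$ are unary.**

Each object $o$ has a vector $v(o)$ of $d$ clock values. All but finitely many objects share one vector $\beta$, the *background*. An object is *blank* if it is inactive and $v(o)=\beta$. It is *stale* if $v(o)_i>\beta_i$ for some $i$, which happens when it is exempted from a reset of almost all objects.

Consider a step $q\xrightarrow{\alpha}q'$. Let $B$ consist of the active objects of $q$ and the arguments of $\alpha$, so $|B|\le w$. By separation, the effect and reset conditions read no persistent clock outside $B$, and so they treat all objects outside $B$ alike. Since the extensions in $q'$ are finite, we obtain:

> (∗) Every object active in $q'$ lies in $B$. There is a set $Z$ of persistent clocks such that each object outside $B$ has exactly the clocks in $Z$ reset.

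A state is *regular* if, for each $i$, at most $w$ objects satisfy $v(o)_i>\beta_i$. Initial states are regular, and steps preserve regularity. Indeed, if $c_i\in Z$, then all such objects lie in $B$ after the step. Otherwise no new ones arise.

**Lemma 11.** *Let $q,q'$ differ only in persistent clock values, with $\nu_q\le\nu_{q'}$ pointwise. If $U=\emptyset$, then $\mathrm{dist}(q')\le\mathrm{dist}(q)$. If $L=\emptyset$, then $\mathrm{dist}(q)\le\mathrm{dist}(q')$.*

The *type* of an object is the set of comparisons $c_i\bowtie k$ with $k\le\mathcal K$ that it satisfies. Formulas count objects of a type only up to $w$.

**Lemma 12.** *Let $q,q'$ differ only in the vectors of a finite set $J$ of inactive objects. Suppose that every type taken by a member of $J$ in $q$ or $q'$ is also taken by $w$ inactive objects outside $J$. Then $q$ and $q'$ agree on every subformula of the instance whose free variables are assigned objects outside $J$.*

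An *upper guard* is a conjunction with at most one upper comparison for each $c_i$, with constants at most $\mathcal K$. Put

$$T=(2\mathcal K+3)^d,\qquad m=(T+d+1)w,\qquad \kappa=(d+1)w+Tm .$$

There are at most $T$ types and at most $T$ upper guards. Let $\hat v(o)=\min(v(o),\beta)$, taken coordinatewise. For a finite set $J$ of inactive objects, $q\ominus J$ is the state obtained by *erasing* $J$, that is, by giving its members the vector $\beta$.

**Definition 13.** A finite set $J$ of objects that are neither active nor stale is *redundant* if the following holds. Whenever $v(x)+t$ satisfies an upper guard $\gamma$, with $x\in J$ and $t\ge0$, there are $m$ objects $y\notin J$ such that $\hat v(y)+t$ satisfies $\gamma$.

Using $\hat v$ makes redundancy survive a reset from which some of the witnesses $y$ are exempted.

**Lemma 14.** *Every regular state has a set $N$ of at most $\kappa$ objects, called a kernel, that contains the active objects and such that every finite set disjoint from $N$ is redundant.*

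The central step is that redundant objects never obstruct a run, despite universal quantifiers.

**Lemma 15.** *If $q$ is regular and $J$ is redundant in $q$, then $\mathrm{dist}(q)\le\mathrm{dist}(q\ominus J)$.*

Consequently, every finite distance is attained by a state of computable size. Let $g(n)=\kappa+nw+wT^{n+1}$.

**Lemma 16.** *If some regular state has distance $n<\infty$, then so does a regular state of size at most $g(n)$.*

### 5.3 Decidability

We order $\mathbb N^D$ coordinatewise. For words over $\mathbb N^D$, we write $x\le y$ if $x$ is letter by letter below a subsequence of $y$. The *norm* of a vector is its largest entry, and the norm of a word is the maximum of its length and its entries. A sequence $x_0,x_1,\dots$ is *bad* if there are no $i<j$ with $x_i\le x_j$. Appendix A recalls the functions $F_\alpha$ and the classes $\mathbf F_\alpha$. We use the following quantitative forms of Dickson's and Higman's lemmas.

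**Proposition 17** ([10, 11]; see also [18]). *A bad sequence in which $x_n$ has norm at most $a^{n+1}$ has length at most $F_\alpha(p(a+D))$. Here $\alpha=\omega$ for $\mathbb N^D$, $\alpha=\omega^{\omega^\omega}$ for $(\mathbb N^D)^*$, and $p$ is a fixed function from a level below $\alpha$.*

With several clocks per object, the order of fractional parts can link objects into chains, as in Theorem 6. With upper bounds alone these links can be ignored. Within its region, a state can be deformed so that each persistent value is as large as its position among boundedly many reference values permits. It then suffices to count objects by their positions.

**Lemma 18.** *If $L=\emptyset$, one can assign to each regular state a code in $\mathbb N^D$ such that $\mathrm{code}(q)\le\mathrm{code}(q')$ implies $\mathrm{dist}(q')\le\mathrm{dist}(q)$. The dimension $D$ is elementary in the input, and a state of size $n$ has a code of norm at most $D+n$.*

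**Lemma 19.** *If $d=1$, the conclusion of Lemma 18 holds with codes in $(\mathbb N^D)^*$.*

The decision procedure does not compute these codes. They serve only to bound its running time.

**Algorithm 1.** Reachability for $L=\emptyset$ or $d=1$.

1. Set $n:=0$.
2. While some regular state of size at most $g(n)$ has distance exactly $n$, increase $n$ by one.
3. Answer "reachable" iff every initial state has distance less than $n$.

**Lemma 20.** *Reachability is EXPSPACE-hard without clocks, $\mathbf F_\omega$-hard with unary persistent clocks and $L=\emptyset$, and $\mathbf F_{\omega^{\omega^\omega}}$-hard for separated instances with one unary persistent clock.*

**Theorem 21 (Main theorem).** *For bounded clocked BATs whose persistent clocks are unary, with arbitrary anchored clocks and possibly incomplete initial information, reachability is*

1. *EXPSPACE-complete for instances with $U=\emptyset$;*
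2. *$\mathbf F_\omega$-complete (Ackermann-complete) for instances with $L=\emptyset$;*
3. *$\mathbf F_{\omega^{\omega^\omega}}$-complete for separated instances with one persistent clock.*

*In cases 1 and 2, the number of persistent clocks is part of the input.*

*Proof.* Lemma 20 gives the lower bounds.

*Case 1.* Let $q$ be regular with kernel $N$, and let $J$ be the set of non-blank objects outside $N$. Lemma 15 gives $\mathrm{dist}(q)\le\mathrm{dist}(q\ominus J)$. No member of $J$ is stale, so erasing $J$ only increases values, and Lemma 11 gives the reverse inequality. Thus $q\ominus J$ is a regular state of size at most $\kappa$ with the same distance.

Starting from an initial state, we repeatedly guess a successor class and prune a rational representative in this way. We accept when $\phi$ holds. Some computation accepts iff the initial distance is finite. Since $(\kappa+w)^w$ is exponential in the input, Lemma 9 shows that exponential space suffices. We determinize by Savitch's theorem and run through all classes of initial states.

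*Cases 2 and 3.* By Lemma 9, each test in Algorithm 1 takes time elementary in $n$ and the input. Let $q_n$ be the state found in iteration $n$. If $i<j$ and $\mathrm{code}(q_i)\le\mathrm{code}(q_j)$, then $j=\mathrm{dist}(q_j)\le\mathrm{dist}(q_i)=i$, which is impossible. So the codes form a bad sequence. Their norms are at most $D+g(n)\le a^{n+1}$ for $a=D+\kappa+2wT$. Proposition 17 gives termination and the stated upper bounds.

Suppose the loop stops at $n$. By Lemma 16, no regular state has distance $n$. A shortest run from a regular state of larger finite distance would pass through such a state. Hence every regular state has distance below $n$ or infinite distance, and the answer is correct by Lemma 9(1). ∎

**Corollary 22.** *Fix finite sets $L_0,U_0$ of clock symbols of positive arity, and consider the instances with $L\subseteq L_0$ and $U\subseteq U_0$.*

1. *Reachability is decidable for this class iff all symbols are unary and $L_0$ or $U_0$ is empty.*
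2. *It is decidable for the separated instances of this class iff all symbols are unary and either one of the sets is empty or $|L_0\cup U_0|=1$.*

*Proof.* Theorem 21 gives decidability. Theorem 5 applies if some symbol is not unary. Otherwise, suppose both sets are nonempty. If their union has at least two elements, there are distinct $\ell\in L_0$ and $u\in U_0$, and Theorem 6 applies. Theorem 7 covers the remaining case $L_0=U_0=\{c\}$ without separation. ∎

**Corollary 23.** *Reachability for the finite-domain clocked BATs of [13] is EXPSPACE-complete, with or without complete initial information.*

*Proof.* Let $O_0$ be the finite domain. For each arity $k$ in use, add an unchanging fluent with extension $O_0^k$, and anchor the $k$-ary clocks to it. Restrict quantifiers, action arguments and relational fluents to $O_0$. The result is bounded by $|O_0|$ and has no persistent clock, so Theorem 21(1) applies. The EXPSPACE-hard instances in Lemma 20 have a finite domain and complete information. ∎

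**Example 24.** Taken separately, requirements (a), (b) and (c) of Example 4 fall under cases 1, 2 and 3 of Theorem 21. The closing condition of (a) can be added to (c) without leaving case 3. Combining the washing condition with (b) leads into the undecidable class of Theorem 6.

## 6 Realizing Golog Programs

### 6.1 Golog Transition Semantics

We use the programs and semantics of [13]:

$$\delta::=\alpha\ \mid\ \psi?\ \mid\ \delta;\delta\ \mid\ (\delta|\delta)\ \mid\ \pi x.\delta\ \mid\ \delta^*\ \mid\ \delta\|\delta .$$

Tests are clocked formulas, and $\mathrm{nil}$ abbreviates $\mathit{true}?$. An action is never final, a test is final iff it holds, and $\delta^*$ is always final. Finality is conjunctive for $;$ and $\|$, disjunctive for $|$, and existential for $\pi$.

Every transition executes one possible action, as follows.

- The program $\alpha$ moves to $\mathrm{nil}$, where $\mathit{wait}()$ may execute any $\mathit{wait}(t)$ with $t\ge0$. Tests have no transitions.
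- If $\delta$ moves to $\gamma$, then $\delta;\delta'$ moves to $\gamma;\delta'$ and $\delta^*$ moves to $\gamma;\delta^*$.
- If $\delta$ is final, then $\delta;\delta'$ also has the transitions of $\delta'$.
- Choices have the transitions of their branches or instances, and $\|$ interleaves.

A *realization* is an action sequence that leads from the program in $S_0$ to a final configuration.

### 6.2 Program Realization

For a program, we define $L$, $U$ and separation by treating its tests as additional preconditions.

**Theorem 25.** *For programs over bounded clocked BATs with a unique initial state, the existence of a realization has the complexities stated in Theorem 21 and the decidability boundary stated in Corollary 22, under the same conditions on persistent clocks.*

*Proof idea.* As in [6, 8], a remaining program is described by one of finitely many shapes and by the values of its pick variables. Storing these in fluents preserves boundedness. The semantics never negates a test, so it also preserves $L$, $U$ and separation.

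The usual macros for conditionals and loops do negate their conditions. A persistent clock in such a condition therefore belongs to both $L$ and $U$.

## 7 Conclusion

Reachability for clocked BATs needs neither a finite domain nor a bound on the number of running clocks. In bounded theories it is decidable for unary persistent clocks that are all compared in one direction, and for one unary persistent clock in separated instances. We determined the complexity of these three cases and showed that arities, directions and separation yield no others.

The classification leaves reset conditions and anchored clocks unrestricted. Restricting them may give further decidable classes. For instance, the case $U=\emptyset$ of Theorem 5 resets infinitely many terms at once. We also leave open synthesis against an environment and the two-variable theories mentioned in [13].

## A Machines and Complexity Classes

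**Fast-growing classes.** Let $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda(x)}(x)$ for limit ordinals with their standard fundamental sequences. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$, with $p$ from a level below $\alpha$ of the extended Grzegorczyk hierarchy. For $\alpha\ge3$, it is unchanged by an elementary overhead in running time [18].

**Counter machines.** A 2-counter machine has a finite control and two counters, initially zero, with increments, decrements and zero tests. Its halting problem is undecidable [16]. A *reset machine* has any number of counters, with increments, decrements that block at zero, and resets to zero. Its control-state reachability problem is $\mathbf F_\omega$-hard [19].

**Petri data nets.** A marking is a finite multiset of tokens $(i,\theta)$, with a place $i\in\{1,\dots,n\}$ and a datum $\theta\in(0,1)$. A transition is given by two matrices $F,H\in\mathbb N^{k\times n}$. It chooses data $\theta_1<\dots<\theta_k$, removes $F(j,i)$ tokens $(i,\theta_j)$ for all $i,j$, and adds $H(j,i)$ such tokens. Coverability asks whether some marking reachable from a given one contains a target marking, up to an order-preserving renaming of data. It is $\mathbf F_{\omega^{\omega^\omega}}$-hard [11].

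## B Proofs

The reductions are described as *controllers*. A controller has a finite control, stored in nullary fluents, and finitely many registers, each a unary fluent holding one object. An instruction is an action type whose arguments are the register contents and any newly picked objects. It checks equalities, inequalities and clock comparisons, assigns registers, and resets clocks. Waiting changes no relational fluent. Nullary clocks force instructions to occur at prescribed times, simultaneously, or at strictly increasing times. The query asks for a final control state.

Such a theory is bounded and has a unique initial state. It is separated unless an instruction uses a universal quantifier.

### Proof of Theorem 5

Write $e(x,y)$ for the persistent term $e(x,y,\dots,y)$. The controller waits until time $1$ and performs all instructions at that instant. It maintains a path of distinct objects $o_0,\dots,o_n$, with the head $o_0$ and the tail $o_n$ in registers. Initially $n=0$.

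- For $L=\emptyset$, the edge test is $e(x,y)\le0$. Appending $y$ resets $e(o_n,y)$.
- For $U=\emptyset$, the edge test is $e(x,y)\ge1$. Appending $y$ resets $e(o_n,y')$ for all $y'\ne y$.

In both cases, for $i<n$, the pair $(o_i,y)$ passes the edge test iff $y=o_{i+1}$. A pointer that is not at the tail can therefore be advanced reliably. Before appending $y$, the controller walks from head to tail and checks that $y$ differs from every node. This keeps the nodes distinct.

After building a path of arbitrary length, the controller represents each counter by the position of a pointer. An increment advances the pointer and blocks at the tail. A zero test compares it with the head. A decrement finds its predecessor by walking from the head. The final control state is reachable iff the machine halts. ∎

### Proof of Theorem 6

The *slots* are the time intervals $[2j+1,2j+2]$ for $j\ge0$. They serve the two counters alternately, so consecutive slots of one counter are four time units apart.

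*Writing.* At the start of a slot, the controller picks an object and resets its $\ell$. At a *cut*, it resets $u$ of the current object, then picks the next object and resets its $\ell$. At the end of the slot, it resets $u$ of the current object. Cuts occur at distinct interior times. Thus $n$ cuts divide the slot into closed intervals $I_0,\dots,I_n$ of positive length, and they represent the value $n$. The object used for $I_i$ *carries* that interval until its $\ell$ is reset again. Each interval has at most one carrier. The first two slots have no cuts.

*Reading.* In all later slots, the controller also uses the condition

$$\mathit{Due}(x)\ :=\ \ell(x)\ge4\ \wedge\ u(x)\le4 .$$

At time $\tau$ in such a slot, $x$ is due iff it carries an interval containing $\tau-4$. Indeed, an object never written has $u(x)=\tau\ge5$, and one written in the current slot has $\ell(x)\le1$. Every other object carries a completed interval $[s,t]$, with $\ell(x)=\tau-s$ and $u(x)=\tau-t$.

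At the start of the slot, the controller loads a due object into a reading register. A *handover* replaces the content $x$ of this register by some $y\ne x$ and requires both to be due. Handovers occur at distinct interior times. At the end of the slot, the content must be due.

Let $I_0,\dots,I_n$ be the intervals written four time units earlier. The first object read carries $I_0$. Two different objects are due together only four time units after a cut. By induction, the $i$-th handover therefore occurs four time units after the $i$-th cut and passes to the carrier of $I_i$. The final check forces the last object to carry $I_n$. So every completed slot has exactly $n$ handovers. Conversely, if the controller always writes on unused objects, every interval keeps its carrier and these handovers are possible.

*Instructions.* To keep a value, the controller cuts at every handover. To increment it, the controller makes one extra cut before any handover. To decrement it, the controller requires a first handover and omits its cut. The value is zero iff the slot is completed without a handover. Each pair of slots thus simulates one instruction exactly, and every machine run can be simulated. ∎

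### Proof of Theorem 7

Counter $i\in\{1,2\}$ is processed at the times $3r+i$ with $r\ge1$. Its value is the number of objects with $c(x)=3$ when processing starts, which is initially zero. Its next value is the number of objects reset at that instant.

To keep the value, the controller repeatedly picks an object with $c(x)=3$ and resets it. It then checks $\forall x.\,c(x)<3\vee c(x)>3$. An increment additionally resets one object with $c(x)>3$, which always exists. A zero test performs the check without any reset. A decrement first stores an object $y$ with $c(y)=3$, resets only objects other than $y$, and checks $\forall x.\,x=y\vee c(x)<3\vee c(x)>3$. All operations are exact. ∎

### Proof of Lemma 9

(1) Situations are finite action sequences, so the SSAs extend each initial interpretation to exactly one model. Formulas cannot read irrelevant terms or distinguish values above $\mathcal K$. By boundedness and anchoring, the executable situations of a model correspond to the runs from its initial state.

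(2) Permutations fixing $C$ pointwise commute with steps and preserve $\phi$. States with the same relational part and region-equivalent valuations satisfy the same formulas. An action therefore has the same precondition value, relational effects and resets in both. Resets preserve region equivalence.

For delays we use the standard fact [3] that, for region-equivalent valuations $\nu,\nu'$ of finitely many clocks and $t\ge0$, some $t'\ge0$ makes $\nu+t$ and $\nu'+t'$ region-equivalent. It applies here because, by finite support, the terms take only finitely many pairs of values in the two states.

(3) Let $S$ be a support, and let $S^+$ consist of $S$ and $w$ further objects. A permutation fixing $S$ pointwise maps any ground term to one over $S^+$. The class is therefore described by the relational part and the region of the relevant terms over $S^+$. This description shows which values are equal, so a smallest support can also be found from it.

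Quantifiers can be restricted to $S^+$, because at most $w$ variables are assigned at once and the unused objects outside $S$ are interchangeable. Up to a permutation, action arguments also lie in $S^+$. The result of an action is invariant under permutations that fix $S$ and the arguments. So either an extension is infinite and there is no step, or these objects support the result. The first case is detected by evaluating the SSAs with $w$ spare objects. Delays are handled by the usual enumeration of time-successor regions. ∎

### Proof of Lemma 11

If $L$ or $U$ is empty, no effect or reset condition reads a persistent clock. The same action therefore has the same relational effects and resets in both states, and it preserves the pointwise inequality. The preconditions and the query are preserved under increasing values if $U=\emptyset$, and under decreasing values if $L=\emptyset$. So a run from one state can be repeated from the other in the stated direction. ∎

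### Proof of Lemma 12

Let $E$ be the set of inactive objects whose type is taken by at least $w$ inactive objects outside $J$. This set contains $J$ and is the same in both states. Consider the finite partial injections that are the identity outside $E$ and that map each $x\in E$ in their domain to a member of $E$ whose type in $q'$ is the type of $x$ in $q$.

These maps preserve all atoms, since relational and anchored atoms with an inactive argument are false. By the definition of $E$, such a map with fewer than $w$ pairs can be extended to any further object on either side. The identity on the assigned objects is such a map. The claim follows by induction on the formula. ∎

### Proof of Lemma 14

For an upper guard $\gamma$, let $W_\gamma(y)=\{t\ge0:\hat v(y)+t\text{ satisfies }\gamma\}$. These sets are initial segments of $\mathbb R_{\ge0}$, so they are linearly ordered by inclusion, and only finitely many occur. For each $\gamma$, choose $m$ objects with the largest sets, breaking ties arbitrarily.

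Let $N$ consist of the chosen, the active and the stale objects. Then $|N|\le Tm+w+dw=\kappa$. If $x\notin N$, then $v(x)=\hat v(x)$, and $W_\gamma(x)\subseteq W_\gamma(y)$ for each of the $m$ objects $y$ chosen for $\gamma$. ∎

### Proof of Lemma 15

*Step 1: formulas.* Let $\psi$ be a subformula of a precondition or the query, with its free variables assigned objects outside $J$. We show by induction that $q\ominus J\models\psi$ implies $q\models\psi$.

Literals, conjunctions and disjunctions are immediate. For an existential quantifier, a witness in $J$ is blank in $q\ominus J$. It can be exchanged for an unused blank object outside $J$, and the induction hypothesis applies.

Let $\psi$ be universal. Comparisons on its free variables and on constants have the same values in both states. By separation, its other persistent comparisons have one direction. If they are upper, the claim follows because values in $q$ are at most those in $q\ominus J$.

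Suppose they are lower. For $x\in J$, let $\gamma_x$ be the strongest upper guard that $x$ satisfies in $q$. Redundancy at $t=0$ gives $m$ objects $y\notin J$ with $\hat v(y)$ satisfying $\gamma_x$. At least $m-(d+1)w=Tw$ of them are neither active nor stale, and for those $\hat v(y)=v(y)$. Some $w$ of them share a type. Let $u_x$ be the vector of one of these.

Let $q^+$ be obtained from $q$ by giving each $x\in J$ the vector $u_x$. The background type has infinitely many representatives, so Lemma 12 applies to $q\ominus J$ and $q^+$. Hence $q^+\models\psi$. Every upper comparison true of $x$ in $q$ is true in $q^+$. Equivalently, every lower comparison true of $x$ in $q^+$ is true in $q$. Therefore $q\models\psi$.

*Step 2: actions.* Suppose $q\ominus J\xrightarrow{\alpha}r$, where $\alpha$ has no argument in $J$. By Step 1, $\alpha$ is possible in $q$. By separation, it has the same relational effects and resets there. By (∗), we get $q\xrightarrow{\alpha}q'$ with $r=q'\ominus J$, and the members of $J$ remain neither active nor stale.

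We check that $J$ is redundant in $q'$. For a delay this is immediate, since adding time commutes with the minimum. Otherwise let $Z$ be as in (∗), and mark values in $q'$ by primes. For $x\in J$ and every object $y$,

$$v'(x)=v(x)[Z:=0],\qquad \hat v'(y)\le\hat v(y)[Z:=0].$$

The inequality holds on $Z$ because $\beta'$ is zero there. It holds elsewhere because resets never increase values.

Suppose $v'(x)+t$ satisfies $\gamma$, and let $\gamma_0$ be $\gamma$ without its conjuncts on $Z$. Then $v(x)+t$ satisfies $\gamma_0$, and so does $\hat v(y)+t$ for $m$ objects $y\notin J$. The omitted conjuncts hold of the value $t$. Hence $\hat v'(y)+t$ satisfies $\gamma$ for the same $m$ objects.

*Step 3: runs.* Take a run from $q\ominus J$ to $\phi$. The members of $J$ are blank in its first state, so we may exchange them with blank objects that the run does not mention. Then no action has an argument in $J$. By Step 2, the same actions form a run from $q$. By Step 1, its last state satisfies $\phi$. ∎

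### Proof of Lemma 16

Let $q=q_0,\dots,q_n$ be a shortest run from a regular state to $\phi$. Let $H$ consist of a kernel of $q$ and all action arguments of the run. By (∗), objects outside $H$ are inactive throughout and receive the same resets as the background.

Group the objects outside $H$ that are not blank in $q$ by their sequence of types in $q_0,\dots,q_n$. There are at most $T^{n+1}$ groups. Keep $w$ members of each group, or all if there are fewer, and let $J$ be the rest. Then $q\ominus J$ is regular and has size at most $g(n)$.

Lemma 12 applies to $q_i$ and $q_i\ominus J$ for every $i$. So the same actions lead through the states $q_i\ominus J$ to $\phi$, and $\mathrm{dist}(q\ominus J)\le n$. Since $J$ avoids the kernel, Lemma 15 gives $\mathrm{dist}(q\ominus J)\ge n$. ∎

### Proof of Lemma 18

Call an object *ordinary* if it is neither active, stale nor blank. The *core* of $q$ is obtained by erasing all ordinary objects, and it has size at most $(d+1)w$. Let $0=\theta_0<\dots<\theta_r$ list $0$ and the fractional parts of the core values other than $\top$. Put $\theta_{r+1}=1$.

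The *cell* of a value records its integer part, and either the index $i$ with fractional part $\theta_i$ or the index $i$ with fractional part in $(\theta_i,\theta_{i+1})$. The value $\top$ has its own cell. The *color* of an ordinary object is the tuple of its $d$ cells.

The code has one coordinate for each $\cong$-class of cores, which is $1$ for the core of $q$ and $0$ otherwise. It also has one coordinate for each color, which counts the ordinary objects of that color. Lemma 9(3) gives the bound on $D$, and the bound on the norm is immediate.

Suppose $\mathrm{code}(q)\le\mathrm{code}(q')$. Then the cores are equivalent. A witnessing permutation preserves being active and being stale. It can be changed freely on the other objects, which are blank in the cores. After renaming, we may therefore assume that the identity is a witness and that every ordinary object of $q$ has the same color in $q'$.

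Let $\theta_i'$ be the reference points of $q'$. Choose an increasing bijection $h$ of $[0,1]$ with $h(\theta_i)=\theta_i'$ such that, for each $i$, the fractional parts of $q$ in $(\theta_i,\theta_{i+1})$ are mapped above all fractional parts of $q'$ in $(\theta_i',\theta_{i+1}')$. This is possible because both sets are finite. Applying $h$ to all fractional parts in $q$, and leaving $\top$ unchanged, gives a state $q''\cong q$.

The states $q''$ and $q'$ have the same core. On an ordinary object of $q$, the values in $q'$ are at most those in $q''$, by the choice of $h$. A blank object of $q$ has the background vector in $q''$ and is not stale in $q'$, so the same inequality holds for it. Lemma 11 now gives $\mathrm{dist}(q')\le\mathrm{dist}(q'')=\mathrm{dist}(q)$. ∎

### Proof of Lemma 19

Enlarge a kernel to exactly $\kappa$ objects, and rename it to a fixed set $N_0\supseteq C$. The *kernel terms* are the relevant anchored terms, the terms $c_1(o)$ for $o\in N_0$, and one extra term with value $\beta$. The *skeleton* records the relational part and, for each kernel term, its integer part or $\top$. The number of skeletons is elementary. Non-blank objects outside $N_0$ have values below $\beta$, so none of them has value $\top$.

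The code has one letter for each $\theta$ that is $0$ or a fractional part occurring in $q$, in increasing order. This letter contains

- indicator coordinates for the skeleton and for the condition $\theta=0$;
- for each possible kernel term, an indicator of whether it has a value other than $\top$ with fractional part $\theta$;
- for each $k\le\mathcal K$, the number of non-blank objects outside $N_0$ with value $k+\theta$.

The bounds on $D$ and the norm follow.

Suppose $\mathrm{code}(q)$ embeds into $\mathrm{code}(q')$. Then the skeletons agree and the letters for $0$ are matched. Each kernel term with a value other than $\top$ is marked in exactly one letter of each word, so these letters are matched as well.

In $q'$, erase the objects counted in unmatched letters and the surplus objects in matched letters. The erased set $J$ avoids the kernel, and $q'\ominus J\cong q$. Lemma 15 gives $\mathrm{dist}(q')\le\mathrm{dist}(q'\ominus J)=\mathrm{dist}(q)$. ∎

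### Proof of Lemma 20

*No clocks.* Plan existence for function-free STRIPS with delete lists, with the operators in the input, is EXPSPACE-complete [9]. Such a problem is a BAT whose actions and fluents are restricted to the finitely many listed constants. It is bounded by their number.

*Upper bounds only.* We simulate a reset machine with one clock $c_i$ per counter. One instruction is executed at each integer time $\tau\ge2$. Counter $i$ is the number of objects with $c_i(x)\le1$ when that instruction starts. These are exactly the objects whose $c_i$ was reset at time $\tau-1$.

To keep counter $i$, the controller repeatedly picks an object with $c_i(x)\le1$ and resets $c_i(x)$. An increment afterwards resets $c_i$ on one arbitrary object. A decrement first stores an object with $c_i(y)\le1$ and excludes it from the loop. A reset skips the loop.

The simulated values never exceed the true ones, so every simulated sequence of instructions is a run of the machine. Equality can always be maintained, so every run of the machine can be simulated.

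*One clock.* Take a Petri data net with $n$ places and put $P=n+1$. Starting from the empty marking, the controller fires one transition that creates the initial marking, then any transitions of the net, and finally one that removes the target marking.

Round $r\ge2$ occupies the time interval $[rP,(r+1)P)$ and fires one transition. A token $(i,\theta)$ present before this round is an object whose clock $c$ was last reset at time $(r-1)P+i+\theta$.

In the interior of the first time unit, the controller resets nullary clocks $z_1,\dots,z_k$ at times $rP+\theta_1<\dots<rP+\theta_k$. This chooses the data. For each place $i$ and each $j$, at the moment when $z_j=i$, it must

- store $F(j,i)$ distinct objects with $c(x)=P$ in registers, and
- reset $H(j,i)$ distinct objects with $c(x)>P$.

At any time, it may also reset an object with $c(x)=P$ that has not been stored in this round. This carries the token over to the next round.

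At time $rP+i+\theta$, the objects with $c(x)=P$ are exactly the tokens $(i,\theta)$ not yet carried over. Objects with $c(x)>P$ represent no token, and infinitely many exist. Hence a round produces a submultiset of the correct successor marking, and it can produce all of it. Additional tokens never disable a transition, so the controller can finish iff the target is coverable. No universal quantifier is used. ∎

### Proof of Theorem 25

For the lower bounds, $\phi$ is reachable iff the program

$$(\mathit{wait}()\mid\pi\vec y.A_1(\vec y)\mid\dots\mid\pi\vec y.A_k(\vec y))^*;\phi?$$

has a realization. All our hard instances have a unique initial state.

For the upper bounds, give the pick variables distinct names and define the set of *shapes* by

$$\begin{aligned}
\mathrm{Sh}(\alpha)&=\{\alpha,\mathrm{nil}\}, &\mathrm{Sh}(\psi?)&=\{\psi?\},\\
\mathrm{Sh}(\delta;\delta')&=(\mathrm{Sh}(\delta);\delta')\cup\mathrm{Sh}(\delta'), &\mathrm{Sh}(\delta|\delta')&=\{\delta|\delta'\}\cup\mathrm{Sh}(\delta)\cup\mathrm{Sh}(\delta'),\\
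\mathrm{Sh}(\pi x.\delta)&=\{\pi x.\delta\}\cup\mathrm{Sh}(\delta), &\mathrm{Sh}(\delta^*)&=\{\delta^*\}\cup(\mathrm{Sh}(\delta);\delta^*),\\
\mathrm{Sh}(\delta\|\delta')&=\mathrm{Sh}(\delta)\,\|\,\mathrm{Sh}(\delta'),
\end{aligned}$$

where $;$ and $\|$ act elementwise on sets. There are at most exponentially many shapes. By induction on the program, every remaining program is a shape with objects substituted for its free pick variables. One value per variable suffices, since a new iteration discards what remains of the previous one.

Unfolding the transition rules for a shape gives finitely many *edges*. An edge specifies newly picked variables, a condition, an action and a successor shape. The edge conditions and the finality conditions are built from tests using only $\wedge$, $\vee$ and $\exists$.

Add a nullary fluent for each shape, a register for each pick variable, and two flags $\mathit{Pending}$ and $\mathit{Error}$, both initially false. Replace the non-wait action types by one action type per edge, whose arguments are the register contents and the new picks. It requires the right shape and register contents, the edge condition, and that both flags are false. It updates the shape and the registers.

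If the edge executes a non-wait action, the new action also has that action's precondition and effects. If the edge executes $\mathit{wait}()$, the new action instead sets $\mathit{Pending}$. The action $\mathit{wait}(t)$ keeps its original effects, clears $\mathit{Pending}$, and permanently sets $\mathit{Error}$ if $\mathit{Pending}$ was false. The query states that both flags are false and that the current shape is final for the register contents, which are quantified existentially.

Runs to this query correspond exactly to realizations. Every executable sequence of the new theory projects to one of the old theory. Anchoring is therefore preserved, and the bound grows only by the number of registers. No persistent clock gains a direction of comparison, and separation is preserved.

The new instance has at most exponential length, while $w$ remains polynomial and $d$ and $\mathcal K$ are unchanged. By Lemma 9(3), the procedure for $U=\emptyset$ still runs in exponential space. The other two complexity classes are closed under elementary reductions. ∎
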